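\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\U}{\mathbin{\mathsf{Until}}}
\newcommand{\X}{\mathsf{Nexttime}\;}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\distance}{\mathit{distance}}
\newcommand{\semdist}{\mathit{semdist}}
\newcommand{\simval}{\mathit{simval}}
\newcommand{\closure}{\mathit{closure}}
\newcommand{\maximal}{\mathit{maximal}}
\newcommand{\Size}{\mathit{Size}}
\begin{document}

\title{Semantic Distances for Retrieval from Sequence Databases:
A Simpler Proof with One Exponential Fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sistla defined two semantic distances between a database sequence and a
nondeterministic finite automaton. He showed that both can be computed with a
number of operations that is linear or quadratic in the length of the sequence.
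The second distance is measured against the maximal wild card patterns of the
query. His proof for it complements three automata in succession, and gives a
bound that is triple exponential in the number of states. We give a shorter
proof: after the first complementation, a single transition rule on pairs of
state sets accepts the maximal patterns. The bound becomes double exponential,
for every norm that Sistla considers, with the same dependence on the sequence.
Bounds for temporal logic and regular expressions follow.
\end{abstract}

\section{Introduction}

A query on a sequence database may be an automaton, a temporal formula or a
regular expression. In similarity based retrieval, each database state satisfies
each atomic query to some degree, and one asks how far a whole sequence is from
satisfying the query. Sistla \cite{Si02,Si05} gave two answers that depend only
on the language of the query. The first semantic distance is the distance to the
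nearest word of the language, in a normalized $k$-norm with
$k\in\{1,2,\ldots,\infty\}$. The second disregards the positions that do not
matter. For example, over the alphabet $\{a,b\}$ the language $\{ab,bb\}$
constrains only the second position, so it is replaced by the pattern $\phi b$,
where $\phi$ is a wild card. In general one uses the patterns that guarantee
membership in the language and admit no further wild card. These are called
maximal.

The main result of \cite{Si05}, proved in its Lemmas 3.1--3.4, bounds the time
needed to compute these distances. Let the sequence have length $n$, and let the
query be a nondeterministic automaton with $m$ states. Put $p(n)=n$ if $k=\infty$
and $p(n)=n^2$ otherwise. The first distance takes time linear in $n$ and in the
size of the automaton, with $p(n)$ in place of $n$ if the automaton reads wild
cards. For a fixed alphabet $\Delta$, the second takes time
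$O(2^{2^{2^{2m}}}p(n))$. We prove this result with the last bound improved to
\[
O\bigl(|\Delta|\cdot 5^{2^m}\cdot p(n)\bigr).
\]
As in \cite{Si05}, operations on real numbers have unit cost.

The difficulty is to recognize the maximal patterns. Sistla complements the query
automaton and adds wild card transitions. He then complements again, builds an
automaton that guesses a more general pattern, and complements a third time. We
keep his first two steps and replace the other three by one transition rule.
Whether a letter can be replaced by a wild card depends only on two sets of
states: those reached on the prefix before it, and those from which the suffix
after it is accepted. An automaton that carries both sets can test each letter as
it reads it. There is then no competing pattern to guess, and nothing more to
complement.

Section \ref{def-sec} recalls the definitions, and Section \ref{aut-sec} proves
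the main result. Together they use no outside fact except the subset
construction. Sections \ref{temp-sec} and \ref{reg-sec} deduce the bounds on the
semantic distances for temporal logic and regular expressions. Earlier work is
discussed in Section \ref{rel-sec}, and Section \ref{conc-sec} concludes. The
syntactic distances of \cite{Si05} are a separate subject and are not treated
here.

\section{Definition and Notation}
\label{def-sec}

Let $\Delta$ be a finite nonempty set of atomic queries, which we call
{\it letters}, and let $\phi\notin\Delta$ be the wild card. A {\it pattern} is a
word over $\Delta\cup\{\phi\}$. We write $e(w)$ for the number of positions of a
pattern $w$ that hold a letter.

A database sequence $d=(d_1,\ldots,d_n)$, with $n\geq 1$, comes with similarity
values $\simval(d_i,a)\in[0,1]$. We use it only through the {\it costs}
$c_i(a)=1-\simval(d_i,a)$ for $a\in\Delta$, and $c_i(\phi)=0$. For a pattern
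$w=w_1\cdots w_n$ and a positive integer $k$, put
\[
\dist(d,w,F_k)=\left(\frac{\sum_{i=1}^n c_i(w_i)^k}{\max\{e(w),1\}}\right)^{1/k},
\qquad
\dist(d,w,F_\infty)=\max_{1\leq i\leq n}c_i(w_i).
\]
From now on $k\in\{1,2,\ldots,\infty\}$ is arbitrary, and $p(n)$ is as in the
introduction. For a set $S$ of patterns, $\distance_1(d,S,F_k)$ is the minimum of
$\dist(d,w,F_k)$ over the $w\in S$ of length $n$. An empty minimum is $\infty$.

For $L\subseteq\Delta^*$, the set $\closure(L)$ is the least set of patterns that
includes $L$ and contains $u\phi v$ whenever it contains $uav$ for all
$a\in\Delta$. Write $w<w'$ if $w'$ arises from $w$ by replacing one or more
letters by $\phi$. Let $\maximal(S)$ be the set of maximal elements of $S$ in
this order. The second distance is
\[
\distance_2(d,L,F_k)=\distance_1(d,\maximal(\closure(L)),F_k).
\]

For finite $k$, maximality cannot be dropped from this definition, because a
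superfluous letter can lower an average. In Sistla's example $L=\{ab,bb\}$, with
$c_1(a)=c_1(b)=\frac12$, $c_2(b)=1$ and $k=1$, the word $ab$ is at distance
$\frac34$, while the only maximal pattern $\phi b$ is at distance $1$.

A {\it completion} of a pattern is a word obtained by replacing each wild card,
independently, by a letter. Given $L$, call a pattern {\it safe} if all its
completions belong to $L$.

\medskip
LEMMA 2.1: A pattern $w$ belongs to $\maximal(\closure(L))$ iff $w$ is safe and
replacing any one of its letters by $\phi$ makes it unsafe.

\smallskip
{\bf Proof:} A pattern without wild cards is safe iff it is in $L$, and $u\phi v$
is safe iff $uav$ is safe for all $a\in\Delta$. So the safe patterns include $L$
and obey the closure rule. Conversely, each safe pattern lies in $\closure(L)$,
by induction on its number of wild cards. Thus $\closure(L)$ is the set of safe
patterns.

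The stated condition is now clearly necessary. For sufficiency, suppose that
$w<w'$ with $w'$ safe. Choose a position where they differ, and put $\phi$ at that
position of $w$. Every completion of the result is a completion of $w'$, so the
result is safe and the condition fails. $\Box$

\medskip
In all running times, a table access, a comparison or an arithmetic operation
(including a $k$th power or root) counts as one step.

\section{Automata}
\label{aut-sec}

An automaton $\A$ has a finite set $Q$ of states, sets $I,Z\subseteq Q$ of initial
and final states, and transitions $q\rightarrow_a q'$. It may be
nondeterministic. Its language is $L(\A)$, and $\Size(\A)$ counts its states and
transitions together. The distances to $\A$ are the distances to $L(\A)$.

\medskip
\noindent{\bf Computing the first distance}

\smallskip
This is a shortest path computation. The following lemma states the method of
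\cite{Si05} as one recurrence.

\medskip
LEMMA 3.1: For an automaton $\A$ over $\Delta\cup\{\phi\}$, the value
$\distance_1(d,\A,F_k)$ can be computed in time $O(p(n)\cdot\Size(\A))$. If $\A$
has no transition on $\phi$, time $O(n\cdot\Size(\A))$ suffices.

\smallskip
{\bf Proof:} Let $k<\infty$. Let $V_i(q,l)$ be the minimum of
$\sum_{j\leq i}c_j(w_j)^k$ over the patterns $w$ of length $i$, with $e(w)=l$,
that lead from an initial state to $q$. Then $V_0(q,0)=0$ for $q\in I$, and all
other values of $V_0$ are $\infty$. Splitting off the last transition gives
\[
V_i(q',l)=\min_{q\rightarrow_a q'}\bigl(V_{i-1}(q,\,l-e(a))+c_i(a)^k\bigr).
\]
The distance is the minimum of $(V_n(q,l)/\max\{l,1\})^{1/k}$ over $q\in Z$ and
$0\leq l\leq n$. Finite values occur only for $0\leq l\leq i$, and each pair
$(i,l)$ takes time $O(\Size(\A))$. Without transitions on $\phi$, only $l=i$ is
needed.

For $k=\infty$, omit $l$ and use
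$V_i(q')=\min_{q\rightarrow_a q'}\max\{V_{i-1}(q),c_i(a)\}$. The distance is then
$\min_{q\in Z}V_n(q)$. $\Box$

\medskip
\noindent{\bf Computing the second distance}

\smallskip
It remains to build an automaton that checks the condition of Lemma 2.1.

\medskip
LEMMA 3.2: Let $\B$ be an automaton over $\Delta$ with $N$ states that accepts
$\Delta^*-L$. Then $\maximal(\closure(L))$ is accepted by an automaton $\HH$ of
size $O(|\Delta|\,4^N)$, which can be built in time $O(|\Delta|\,N^2\,4^N)$.

\smallskip
{\bf Proof:} Let $Q,I,Z$ be the states, initial states and final states of $\B$.
Add a transition $q\rightarrow_\phi q'$ whenever $q\rightarrow_a q'$ for some
letter $a$. Now $\B$ accepts a pattern iff it accepts one of its completions,
that is, iff the pattern is unsafe.

For $X,Y\subseteq Q$ and a pattern $u$, let $Xu$ be the set of states reachable
from $X$ by reading $u$. Let $uY$ be the set of states from which some state of
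$Y$ is reachable by reading $u$. For all patterns $u,v$,
\begin{equation}
uv\text{ is unsafe}\quad\Longleftrightarrow\quad Iu\cap vZ\neq\emptyset.
\label{meet}
\end{equation}

The states of $\HH$ are the pairs of subsets of $Q$. The initial states are the
pairs $(I,Y)$ with $I\cap Y=\emptyset$, and the final states are the pairs
$(X,Z)$. For $X,Y\subseteq Q$ and $a\in\Delta\cup\{\phi\}$, there is a transition
\begin{equation}
(X,\,aY)\;\rightarrow_a\;(Xa,\,Y)
\qquad\text{provided that $a=\phi$ or $X\phi\cap Y\neq\emptyset$.}
\label{rule}
\end{equation}

Consider an accepting run $(X_0,Y_0),\ldots,(X_n,Y_n)$ on a pattern
$w=w_1\cdots w_n$. Rule (\ref{rule}) determines the first components forwards
from $X_0=I$, and the second components backwards from $Y_n=Z$. So the only
candidate for such a run is
\[
X_i=Iw_1\cdots w_i,\qquad Y_i=w_{i+1}\cdots w_nZ.
\]
This candidate is an accepting run exactly when
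\[
I\cap Y_0=\emptyset,\qquad\text{and}\qquad
X_{i-1}\phi\cap Y_i\neq\emptyset\ \text{ whenever }w_i\neq\phi.
\]
By (\ref{meet}), the first condition says that $w$ is safe. The second says that
replacing any one letter $w_i$ by $\phi$ makes $w$ unsafe. By Lemma 2.1, $\HH$
accepts the required language.

There are $4^N$ states. Each of the $(|\Delta|+1)4^N$ triples $(X,Y,a)$ gives at
most one transition, which is found from the transition matrices of $\B$ in time
$O(N^2)$. $\Box$

\medskip
THEOREM 3.3: Let $d$ have length $n$, let $k\in\{1,2,\ldots,\infty\}$, and let
$\A$ be a nondeterministic automaton with $m$ states.
\begin{enumerate}
\item The value $\distance_1(d,\A,F_k)$ can be computed in time
$O(n\cdot\Size(\A))$ if $\A$ is over $\Delta$, and in time
$O(p(n)\cdot\Size(\A))$ if it is over $\Delta\cup\{\phi\}$.
\item If $\A$ is over $\Delta$, then $\distance_2(d,\A,F_k)$ can be computed in
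time $O(|\Delta|\cdot 5^{2^m}\cdot p(n))$.
\end{enumerate}

{\bf Proof:} Part 1 is Lemma 3.1. For part 2, the subset construction gives an
automaton for $\Delta^*-L(\A)$ with $N=2^m$ states, in time $O(|\Delta|\,m^2N)$.
Build $\HH$ from it by Lemma 3.2, and compute
$\distance_2(d,\A,F_k)=\distance_1(d,\HH,F_k)$ by Lemma 3.1. The total time is
$O(|\Delta|\,4^N(N^2+p(n)))$, and $N^24^N=O(5^N)$. $\Box$

\section{Temporal Logic}
\label{temp-sec}

Lemma 3.2 does not require $\B$ to be deterministic. For a temporal formula we
can therefore skip the subset construction as well.

Let $f$ be a formula of length $\ell$, built from atomic propositions with the
Boolean constants and connectives, $\mathsf{Nexttime}$ and $\mathsf{Until}$. Let
$\mathcal{P}=\{P_1,\ldots,P_r\}$, with $1\leq r\leq\ell$, be the propositions in
$f$. The formula is evaluated at the first position of a trace
$s=(s_1,\ldots,s_n)$, where $s_i\subseteq\mathcal{P}$. At position $i$, the
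formula $\X g$ holds iff $i<n$ and $g$ holds at $i+1$. The formula $g\U h$ holds
iff $h$ holds at some $j$ with $i\leq j\leq n$ and $g$ holds at $i,\ldots,j-1$.

Encode a trace by $n$ blocks of $r$ bits, where bit $j$ of block $i$ tells whether
$P_j\in s_i$. At that position, the letter $1$ costs $1-\simval(d_i,P_j)$ and the
letter $0$ costs $1-\simval(d_i,\neg P_j)$. The values $\semdist_1(d,f,F_k)$ and
$\semdist_2(d,f,F_k)$ are the two distances of Section \ref{def-sec}, for these
costs and for the encodings of the traces that satisfy $f$.

\medskip
LEMMA 4.1: The value $\semdist_1(d,f,F_k)$ can be computed in time
$O(\ell\,4^{\ell}\,n)$, and $\semdist_2(d,f,F_k)$ in time
$O(5^{\ell2^\ell}p(n))$.

\smallskip
{\bf Proof:} We use the usual tableau. For $\sigma\subseteq\mathcal{P}$ and a set
$T'$ of subformulas of $f$, define a set $T=\tau(\sigma,T')$ of subformulas
inductively:
\begin{itemize}
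\item $P_j\in T$ iff $P_j\in\sigma$, and the Boolean constants and connectives
follow their truth tables;
\item $\X g\in T$ iff $g\in T'$;
\item $g\U h\in T$ iff $h\in T$, or both $g\in T$ and $g\U h\in T'$.
\end{itemize}
Given a trace $s$, put $T_{n+1}=\emptyset$ and $T_i=\tau(s_i,T_{i+1})$. By
backward induction, $T_i$ is the set of subformulas true at position $i$.

Take an automaton with the $N\leq\ell2^\ell$ states $(T,j)$, where $T$ is a set of
subformulas and $1\leq j\leq r$. In state $(T,j)$ it reads the bit that tells
whether $P_j\in T$. If $j<r$, it moves to $(T,j+1)$. If $j=r$, it moves to any
$(T',1)$ with $T=\tau(T\cap\mathcal{P},T')$. Its only final state is
$(\emptyset,1)$. It has size $O(4^\ell)$ and is built in time $O(\ell4^\ell)$. The
encoding of $s$ leads from $(T,1)$ to the final state iff $T=T_1$.

Make the states $(T,1)$ with $f\in T$ initial. Lemma 3.1, on $nr$ positions, gives
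the first bound. If instead the states $(T,1)$ with $f\notin T$ are initial, the
accepted words of length $nr$ are exactly those that encode traces violating $f$.
By Lemma 2.1, words of other lengths do not affect the second distance. So Lemmas
3.2 and 3.1 compute it in time $O(4^N(N^2+p(nr)))$. This is $O(5^Np(n))$, since
$r\leq N$. $\Box$

\medskip
The second bound implies the bound $O(2^{2^{2\ell}}p(n))$ stated in Section 4 of
\cite{Si05}. The procedure given there applies two further subset constructions
to the tableau, so its state count by itself yields only a triple exponential.

Sistla writes the literals $P_j,\neg P_j$ in place of bits. We have let a wild
card range over the two literals of its position, in agreement with his use of
$\neg f$ for the complement. The lemma also holds if a wild card ranges over all
$2r$ literals. Nothing changes for $r=1$. For $r\geq2$, no pattern with a wild
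card is then safe, so the two distances coincide.

\section{Regular Expressions}
\label{reg-sec}

Let $f$ be an expression of length $\ell$, built from letters by union,
concatenation and star. Its semantic distances are the two distances to its
language $L(f)$. We use two classical facts. An automaton for $L(f)$ with empty
moves and size $O(\ell)$ can be built in time $O(\ell)$ \cite{Th68}. One without
empty moves and with at most $\ell+1$ states can be built in polynomial time
\cite{Gl61}.

\medskip
LEMMA 5.1: The value $\semdist_1(d,f,F_k)$ can be computed in time $O(\ell n)$,
and $\semdist_2(d,f,F_k)$ in time $O(|\Delta|\cdot5^{2^{\ell+1}}\cdot p(n))$.

\smallskip
{\bf Proof:} The second bound is Theorem 3.3 applied to the automaton without
empty moves. For the first, take the automaton of size $O(\ell)$ and contract each
strongly connected component of its empty moves, discarding empty loops. This
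takes linear time, preserves the language and makes the empty moves acyclic. Run
the recurrence of Lemma 3.1, which has one entry per state in each $V_i$. After
forming each $V_i$, including $V_0$, scan the empty moves $q\rightarrow q'$ in
topological order of $q$, replacing the entry of $q'$ by the smaller of the
entries of $q$ and $q'$. This accounts for all paths of empty moves, in time
$O(\ell)$ for each $i$. $\Box$

\medskip
Section 5 of \cite{Si05} calls the second bound linear in $n$ without separating
the norms. The algorithm it invokes, and the statement in its introduction, have
the factor $p(n)$. That is the dependence proved here.

\section{Related Work}
\label{rel-sec}

The distances and the original bounds are due to Sistla \cite{Si02,Si05}, and we
know of no later proof of his bound for the second distance. The wild card
transitions on the complement automaton come from his proof, as does the counting
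of letters in Lemma 3.1. Dynamic programming over an automaton goes back to
Viterbi \cite{Vi67} and Wagner \cite{Wa74}. The tableau in Section
\ref{temp-sec} is the finite trace form of a standard construction; see
\cite{WVS83}.

Combining a forward and a backward deterministic computation is the idea of
Sch\"utzenberger's bimachines \cite{Sc61}. Forward and backward reachable sets
also underlie Pesant's filtering algorithm for regular constraints \cite{Pe04}.
Our contribution is to apply this classical device to maximality, through rule
(\ref{rule}).

Over a binary alphabet, the maximal patterns of a given length are the prime
implicants of a Boolean function, and Lemma 2.1 is the familiar test for them.
Coudert and Madre \cite{CM92} compute prime implicants by a recursion on decision
diagrams. The same patterns appear in recent work on explanations. Cuartas
Granada, Ignatiev and Stuckey \cite{CIS26} find one above a given word by freeing
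one position at a time, and they also enumerate those above the word. Fionda,
Ielo and Ricca \cite{FIR26} study the corresponding notion for temporal logic on
finite traces.

The closest algorithm in that literature is due to Zhu and Yang \cite{ZY26}. They
find an explanation of minimum total weight for a deterministic automaton, by
dynamic programming over forward reachable sets. With positive additive weights
an optimal explanation has no superfluous part, so this need not be checked. For
the averages considered here it must be checked, and the backward set does so.

\section{Conclusions and Discussion}
\label{conc-sec}

The bounds for the semantic distances rest on three observations. Maximality can
be tested one letter at a time. Each test depends only on a forward and a
backward set of states. The nearest accepted pattern is found by a shortest path
recurrence. This removes two of the three complementations in the original proof,
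and one exponential from its bound.

The automaton $\HH$ depends on neither the database sequence nor the norm, so it
is built once for each query. We have not tried to optimize the base $5$, or to
reduce the quadratic dependence on $n$ for finite $k$.

\end{document}
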